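# Sharp Worst-Case Failure Exponents of Time-Invariant Safe Exit Controllers for Nondegenerate Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much reliability can be lost when a stochastic system must leave a set safely before a deadline and its controller has no clock. We consider control-affine stochastic differential equations with nondegenerate noise and compact convex input sets on bounded smooth domains. Suppose that some controller, free to use time and the entire past, exits safely by time $T$ with failure probability at most $\varepsilon$. We first show that, for every $S>T$, a Lipschitz state feedback exits safely by time $S$ with failure probability at most $8\varepsilon^{1-T/S}$. With $m$ feedback laws and state-triggered switching, the bound is $2m(m+1)^2\varepsilon^{\beta_m}$, where $1/\beta_m=1+m((1-T/S)^{-1/m}-1)$. It is certified by $m$ time-independent barrier functions. We then prove that, for each fixed $m$, no larger exponent holds uniformly over these systems. This remains true in dimension three and under arbitrary, possibly randomized, time-invariant switching.

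## I. Introduction

Many tasks of autonomous systems must be completed safely, before a deadline, and with very high probability. Stochastic differential equations (SDEs) are a standard model for such tasks. Although optimal controllers generally depend on the remaining time, much of the synthesis literature uses time-invariant controllers and certificates, which are simpler to compute and deploy.

Barrier certificates for stochastic systems build on the supermartingale estimates of [2]. They were used in [3] to bound exit probabilities from above, and were developed for finite horizons in [4], [5]. Lower bounds were the subject of [1], which posed the *safe exit* problem: find a locally Lipschitz feedback $u(x)$ that maximizes the probability of leaving an uncomfortable set through a safe part of its boundary within a given time. Its guarantees follow from the generator inequality $\mathcal L_{h,u}\ge ah-b$. Further sufficient conditions appeared in [6]. Recently, converse theorems for uncontrolled SDEs were proved in [7] for infinite-horizon reach-avoid and in [8] for finite-horizon safety, the latter with time-dependent certificates. In discrete time, [9] compared time-varying and time-invariant certificates and found the latter more conservative.

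On the other hand, the need for memory has been studied for Markov decision processes. In [10], it was shown that additive accuracy $\varepsilon$ at an unchanged horizon can require order $\log(1/\varepsilon)$ memory states. In [11], stationary policies were shown to be far from optimal in a constrained reach-avoid problem. Exponential costs, which are compatible with stationary policies, go back to [12], and were combined with Chernoff bounds in [13].

These results leave open two questions about the approach of [1]. If the task can be performed very reliably by *some* controller, how reliably can it be performed without a clock? And does the inequality $\mathcal L_{h,u}\ge ah-b$ lose anything further?

In this paper, we answer both questions at the level of worst-case exponents, for nondegenerate control-affine SDEs with compact convex input sets on bounded smooth domains. We compare unrestricted controllers having deadline $T$ with time-invariant controllers having $m$ modes and deadline $S\ge T$. Put

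$$
\beta_m=\beta_m(T,S)=\frac{1}{1+m\left(\left(\frac{S}{S-T}\right)^{1/m}-1\right)}\quad (S>T),\qquad \beta_m(T,T)=0. \tag{1}
$$

The contributions are the following.

1. For $S>T$, an unrestricted failure probability $\varepsilon$ can always be converted into a time-invariant failure probability of at most $2m(m+1)^2\varepsilon^{\beta_m}$. The bound does not depend on the dimension, the coefficients or the domain. It is certified by $m$ inequalities $\mathcal L_{h_j,u_j}\ge a_jh_j-b_j$ with $b_j<a_j<0$, where the $h_j$ are design variables.
2. For each fixed $m$, the exponent $\beta_m$ is optimal in the worst case over systems. This holds for the true failure probability of every time-invariant controller with $m$ modes, however it is designed.

The exponents increase from $\beta_1=1-T/S$ to the limit $\beta_\infty=1/(1+\ln\frac{S}{S-T})<1$. Thus additional modes help, but no fixed number of them replaces a clock. To our knowledge, these exponents are new even for $m=1$.

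The rest of the paper is arranged as follows. Section II formulates the problem. Section III gives the certificates and proves that they attain $\beta_m$. Section IV constructs the matching examples, and Section V concludes.

We write $\overline{\mathcal A}$ and $\partial\mathcal A$ for the closure and boundary of a set, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. The open planar disc with center $z$ and radius $r$ is $\mathbb D(z,r)$.

## II. Preliminaries

This section defines the systems and the two classes of controllers to be compared.

Consider the system

$$
dx(t)=\big(f_1(x(t))+f_2(x(t))u(t)\big)\,dt+\sigma(x(t))\,dW(t),\qquad x(0)=x_0\in\mathcal C\subset\mathbb R^n, \tag{2}
$$

where $W$ is a standard Wiener process and $u(t)\in\mathcal U$. The following assumption holds throughout.

**Assumption 1.**

- The functions $f_1,f_2,\sigma$ are locally Lipschitz, and $\mathcal U$ is nonempty, compact and convex.
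- The set $\mathcal C$ is a bounded domain with $C^3$ boundary. The boundary is the disjoint union of two closed sets, the unsafe part $\mathcal C_0$ and the safe part $\mathcal C_1$.
- The matrix $\sigma\sigma^\top$ is positive definite on $\overline{\mathcal C}$.

The cases $\mathcal C_0\neq\emptyset$ and $\mathcal C_0=\emptyset$ correspond to Problems I and II of [1]. Let $\tau$ be the first exit time from $\mathcal C$. The failure event for deadline $T>0$ is

$$
\mathrm{Fail}_T=\{\tau>T\}\cup\{\tau\le T,\ x(\tau)\in\mathcal C_0\}.
$$

**Definition 1 (Generator).** For $v\in C^2(\overline{\mathcal C})$ and a feedback or constant input $u$, set

$$
\mathcal L_{v,u}=\nabla v\cdot(f_1+f_2u)+\tfrac12\operatorname{tr}(\sigma^\top\nabla^2v\,\sigma).
$$

**Definition 2 (Unrestricted Controllers).** An unrestricted controller is a $\mathcal U$-valued process that is progressively measurable for the augmented filtration $(\mathcal F_t)$ of $W$. The infimum of $\mathbb P(\mathrm{Fail}_T)$ over these controllers is $\varepsilon^*(T)$.

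**Definition 3 ($m$-Mode Controllers).** An $m$-mode controller consists of Borel maps $u_1,\dots,u_m:\overline{\mathcal C}\to\mathcal U$, an initial mode, and a right-continuous adapted mode process $q(t)\in\{1,\dots,m\}$. The input is $u(t)=u_{q(t)}(x(t))$. Weak solutions are allowed. We require that $(x(t),q(t))$, stopped at $\tau$, form a time-homogeneous strong Markov family, indexed in a Borel way by the initial state and mode. The infimum of $\mathbb P(\mathrm{Fail}_S)$ over these controllers is $\varepsilon_m(S)$.

A Lipschitz feedback is a one-mode controller. Definition 3 also covers switching on hitting sets, hysteresis, and random switching at state-dependent rates.

**Definition 4 (Failure Exponent Problem).** Given $m$ and $S\ge T$, determine the behavior as $\varepsilon\to0$ of

$$
\mathcal E_m(\varepsilon)=\sup\{\varepsilon_m(S):\ \varepsilon^*(T)\le\varepsilon\}.
$$

The supremum is over all systems, domains and initial states satisfying Assumption 1.

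## III. Exit Controllers Synthesis

This section bounds $\mathcal E_m$ from above. Subsection III-A gives a sufficient condition, Subsection III-B shows that it can always be met with exponent $\beta_m$, and Subsection III-C describes its online implementation.

### A. Safe Exit Conditions with Several Modes

The controller uses $m$ feedback laws in a fixed order and switches by comparing certificates, in the manner of multiple Lyapunov functions [14].

Take constants $a_1\le\dots\le a_m<0$ and $b_j<a_j$, and functions $h_j\in C^2(\overline{\mathcal C})$ with $h_j\le1$. Define

$$
\ell_j=\frac1{a_j}\ln\Big(1-\frac{a_j}{b_j}h_j\Big),\qquad D_j=\frac1{a_j}\ln\Big(1-\frac{a_j}{b_j}\Big),\qquad \ell_{m+1}=0 .
$$

Here $\ell_j(x)$ is the signed time that the solution of $\dot y=a_jy-b_j$ takes to move from $0$ to $h_j(x)$. In particular, $\ell_j\le D_j$.

Given Lipschitz feedbacks $u_j:\overline{\mathcal C}\to\mathcal U$, the *cascade controller* applies $u_j$ on $[\tau_{j-1},\tau_j)$, where

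$$
\tau_0=0,\qquad \tau_j=\tau\wedge\inf\{t\ge\tau_{j-1}:\ \ell_j(x(t))\le\ell_{j+1}(x(t))\}.
$$

It keeps applying $u_m$ after $\tau_m$. This is an $m$-mode controller, and for $m=1$ it is simply the feedback $u_1$.

**Theorem 1.** *With the data above, suppose that for $j=1,\dots,m$,*

$$
\begin{cases}
\mathcal L_{h_j,u_j}\ge a_jh_j-b_j&\text{on }\{x\in\mathcal C:\ell_j(x)>\ell_{j+1}(x)\},\\
h_j\le0&\text{on }\mathcal C_0.
\end{cases}\tag{3}
$$

*Then, for every $S>0$, the cascade controller satisfies*

$$
\mathbb P(\mathrm{Fail}_S)\le\sum_{j=1}^m\exp\Big(a_j\big[\ell_1(x_0)-(D_j-S)^+\big]\Big). \tag{4}
$$

*Proof.* Put $\lambda_j=-a_j$ and $v_j=e^{-\lambda_j\ell_j}=1-(a_j/b_j)h_j$. The first inequality in (3) is equivalent to $\mathcal L_{v_j,u_j}\le-\lambda_jv_j$. Define

$$
Z_j(t)=t-\ell_j(x(t)),\qquad \zeta_j=\tau_j\wedge S,\qquad A_j=\{\tau_{j-1}<\tau\wedge S\}.
$$

By Itô's formula, $e^{\lambda_jZ_j(t)}=e^{\lambda_jt}v_j(x(t))$ is a bounded supermartingale between $\zeta_{j-1}$ and $\zeta_j$. Hence

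$$
I_j:=\mathbb E\big[e^{\lambda_jZ_j(\zeta_j)}1_{A_j}\big]\le\mathbb E\big[e^{\lambda_jZ_j(\zeta_{j-1})}1_{A_j}\big].
$$

In particular, $I_1\le e^{-\lambda_1\ell_1(x_0)}$. For $j\ge2$, the switching rule gives $Z_j(\zeta_{j-1})\le Z_{j-1}(\zeta_{j-1})$ on $A_j\subseteq A_{j-1}$. Since $\lambda_j\le\lambda_{j-1}$, Jensen's inequality gives $I_j\le I_{j-1}^{\lambda_j/\lambda_{j-1}}$. Therefore $I_j\le e^{-\lambda_j\ell_1(x_0)}$ for all $j$.

On $\mathrm{Fail}_S$, let $j\le m$ be the largest index for which $A_j$ occurs. Then $\zeta_j=S$, or $x(\zeta_j)\in\mathcal C_0$, or $j=m$ and $\ell_m(x(\zeta_m))\le0$. In the first case $Z_j(\zeta_j)\ge S-D_j$, and in the other two $Z_j(\zeta_j)\ge0$. Thus

$$
\mathrm{Fail}_S\subseteq\bigcup_{j=1}^m\Big(A_j\cap\{Z_j(\zeta_j)\ge-(D_j-S)^+\}\Big).
$$

Markov's inequality yields (4). ∎

**Remark 1.** The failure bounds in [1, Theorems 1 and 2], before truncation at one, are

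$$
\frac{1-h(x_0)}{(1-b/a)(1-e^{-aS})}\quad(a>0),\qquad \frac{1-h(x_0)}{(a-b)S}\quad(a\le0).
$$

Both are at least $\mathbb E[\tau\wedge S]/S$, whichever $h\le1$ is used. For $a\le0$, Dynkin's formula gives $1-h(x_0)\ge(a-b)\mathbb E[\tau\wedge S]$. For $a>0$, it gives $1-h(x_0)\ge(1-b/a)\mathbb E[1-e^{-a(\tau\wedge S)}]$, and $1-e^{-at}$ is concave. Those bounds therefore cannot certify a very small failure probability when the exit takes a fixed fraction of the available time.

### B. Existence of Certificates

This subsection builds the certificates from the last mode to the first. Each solves a penalized obstacle problem, a classical device in optimal stopping [15].

**Lemma 1.** *Let $\lambda,\delta,c>0$, and let $\psi\in C^2(\overline{\mathcal C})$ satisfy $\psi\ge c$, with $\psi=1$ on $\mathcal C_0$. There exist $v\in C^2(\overline{\mathcal C})$ and a Lipschitz feedback $u:\overline{\mathcal C}\to\mathcal U$ such that:*

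1. *$c\le v\le(1+\delta)\psi$, with $v=c$ on $\mathcal C_1$ and $v=1$ on $\mathcal C_0$;*
2. *$\mathcal L_{v,\alpha}\ge-(\lambda+\delta)v$ on $\mathcal C$ for every $\alpha\in\mathcal U$;*
3. *$\mathcal L_{v,u}\le-\lambda v$ wherever $v\le\psi$.*

*Proof.* Write $\mathcal Hv=\min_{\alpha\in\mathcal U}\mathcal L_{v,\alpha}=\mathcal Av+H(x,\nabla v)$, where $\mathcal A$ is the second-order part. The function $H$ is locally Lipschitz and $|H(x,p)|\le C|p|$. Let $\Pi(x,r)$ be the projection of $r$ onto $[c,(1+\delta)\psi(x)]$. For a constant $N>0$, put

$$
G(x,r)=(\lambda+\delta)\Pi(x,r)-N\big(\Pi(x,r)-\psi(x)\big)^+ .
$$

This function is bounded and Lipschitz. Let $\varphi$ be smooth, with $\varphi=c$ on $\mathcal C_1$ and $\varphi=1$ on $\mathcal C_0$. Consider

$$
\mathcal Av+\theta\big(H(x,\nabla v)+G(x,v)\big)=0\ \text{ in }\mathcal C,\qquad v=\theta\varphi\ \text{ on }\partial\mathcal C .
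$$

The Leray–Schauder theorem [16, Theorem 11.4] gives a solution in $C^{2,1/2}(\overline{\mathcal C})$ for $\theta=1$, provided that all such solutions for $\theta\in[0,1]$ are uniformly bounded in $C^{1,1/2}(\overline{\mathcal C})$. Each of them solves a linear equation $\mathcal Av+\mathbf b\cdot\nabla v=g$, with uniformly bounded measurable $\mathbf b$ and $g$. The maximum principle and the global $L^p$ estimate [16, Theorems 3.7 and 9.13] bound $v$ in $L^\infty$ and then in $W^{2,p}$ for $p>2n$. Sobolev embedding gives the required bound.

Let $v$ be the solution for $\theta=1$. If $\min v<c$, the minimum is interior. At that point $\mathcal Hv\ge0$ and $G=(\lambda+\delta)c>0$, a contradiction. If $v-(1+\delta)\psi$ has a positive maximum, it is also interior. At that point,

$$
0=\mathcal Hv+G\le(1+\delta)\big(\mathcal H\psi+(\lambda+\delta)\psi\big)-N\delta c,
$$

which is impossible for large $N$. Fixing such an $N$ proves 1). Consequently,

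$$
\mathcal Hv=-(\lambda+\delta)v+N(v-\psi)^+,
$$

which gives 2).

Every point of $\overline{\mathcal C}$ has a neighborhood on which some constant input satisfies $\mathcal L_{v,\alpha}\le\mathcal Hv+\delta c$. Combine finitely many of these inputs by a smooth partition of unity. Since $\mathcal U$ is convex and the generator is affine in the input, the result is an admissible feedback with $\mathcal L_{v,u}\le\mathcal Hv+\delta c$. This gives 3). ∎

To estimate these functions at $x_0$, we follow an unrestricted controller and track its conditional failure probability. Such a martingale is also used for probability constraints in [17].

**Theorem 2.** *Let Assumption 1 hold, let $S>T$, and let $\varepsilon>0$ satisfy $2(m+1)\varepsilon^{\beta_m}<1$. There exist $(h_j,a_j,b_j,u_j)_{j\le m}$ satisfying the hypotheses of Theorem 1 such that, for every $x_0$ with $\varepsilon^*(T)\le\varepsilon$, the right-hand side of (4) is at most*

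$$
2m(m+1)^2\,\varepsilon^{\beta_m}. \tag{5}
$$

*Proof.* *1) Construction.* Write $\beta=\beta_m$. Define $L>0$, $\gamma>1$ and, for $j\le m+1$, the numbers $R_j,\lambda_j$ by

$$
e^{-L}=2(m+1)\varepsilon^\beta,\quad \gamma=\Big(\frac S{S-T}\Big)^{1/m},\quad R_j=(S-T)\gamma^{j-1},\quad \lambda_j=\frac L{R_j}.
$$

Put $D_j=S+R_m-R_j$ for $j\le m$, and $D_{m+1}=0$. Put $c_j=e^{-\lambda_jD_j}$ and, for $j\le m$,

$$
K_j=\frac{c_{j+1}^\gamma}{c_j}=e^{\lambda_j(D_j-D_{j+1})}.
$$

Then $K_j=e^{L(\gamma-1)}$ for $j<m$ and $K_m=e^{L\gamma}$. Hence $\prod_jK_j=e^{L/\beta}$.

Since $(m+1)e^{-1/m}<m$, we can choose $\delta>0$ such that

$$
e^{\delta T}\big(1+(1+\delta)(m+1)e^{-1/m}\big)\le m+1. \tag{6}
$$

Set $v_{m+1}=1$. For $j=m,\dots,1$, obtain $(v_j,u_j)$ from Lemma 1 with data $\lambda_j,\delta,c_j$ and $\psi=v_{j+1}^\gamma$. The lemma applies because $\psi\ge c_{j+1}^\gamma>c_j$. Define

$$
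h_j=\frac{1-v_j}{1-c_j},\qquad a_j=-\lambda_j,\qquad b_j=\frac{a_j}{1-c_j}.
$$

Then $h_j\le1$, $v_j=e^{-\lambda_j\ell_j}$, and $D_j$ agrees with its definition in Subsection III-A. The inequality $\ell_j>\ell_{j+1}$ is equivalent to $v_j<v_{j+1}^\gamma$. Thus (3) holds.

*2) Comparison with an unrestricted controller.* Put $w_j=v_j/c_j$. For $j\le m$,

$$
w_j=1\ \text{ on }\mathcal C_1,\qquad w_j\le(1+\delta)K_jw_{j+1}^\gamma\ \text{ on }\overline{\mathcal C}. \tag{7}
$$

Define thresholds $\mu_1<\dots<\mu_{m+1}=1$ by

$$
\mu_j/\mu_{j+1}=e^{-1/m}(m+1)^{1-\gamma}/K_j .
$$

Their definition gives

$$
\mu_1=e^{-1}(m+1)^{1-1/\beta}e^{-L/\beta}=e^{-1}(m+1)2^{1/\beta}\varepsilon>\varepsilon .
$$

So some unrestricted controller has $\mathbb P(\mathrm{Fail}_T)\le\mu_1$. Run this controller and let $M(t)=\mathbb P(\mathrm{Fail}_T\mid\mathcal F_t)$. The martingale $M$ is continuous because the filtration is Brownian, and $M(\tau\wedge T)=1_{\mathrm{Fail}_T}$.

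We claim that, for every $j\le m+1$ and every stopping time $\zeta\le\tau\wedge T$,

$$
w_j(x(\zeta))\le(m+1)e^{\lambda_j(T-\zeta)}\quad\text{a.s. on }\{M(\zeta)\le\mu_j\}. \tag{8}
$$

This is clear for $j=m+1$. Assume it for $j+1$. Let $\zeta'$ be the first time in $[\zeta,\tau\wedge T]$ at which $M=\mu_{j+1}$, or $\tau\wedge T$ if there is none. On $\{M(\zeta)\le\mu_j\}$ there are two possibilities.

- $M(\zeta')=0$. Then $x(\zeta')\in\mathcal C_1$, so $w_j(x(\zeta'))=1$.
- $M(\zeta')=\mu_{j+1}$. By optional stopping, this has conditional probability at most $\mu_j/\mu_{j+1}$ given $\mathcal F_\zeta$. By (7), the induction hypothesis and $\gamma\lambda_{j+1}=\lambda_j$, we then have $w_j(x(\zeta'))\le(1+\delta)K_j(m+1)^\gamma e^{\lambda_j(T-\zeta')}$.

By part 2) of Lemma 1, $e^{(\lambda_j+\delta)t}w_j(x(t))$ is a submartingale up to $\tau\wedge T$. Therefore, on $\{M(\zeta)\le\mu_j\}$,

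$$
w_j(x(\zeta))\le e^{\delta T}e^{\lambda_j(T-\zeta)}\Big(1+(1+\delta)K_j(m+1)^\gamma\frac{\mu_j}{\mu_{j+1}}\Big).
$$

Together with (6), this proves (8).

*3) The bound.* Take $j=1$ and $\zeta=0$ in (8). Since $D_1-T=R_m$, we obtain $\ell_1(x_0)\ge R_m-\ln(m+1)/\lambda_1$. Also $(D_j-S)^+=R_m-R_j$. The $j$-th term in (4) is therefore at most

$$
e^{-\lambda_jR_j}(m+1)^{\lambda_j/\lambda_1}\le(m+1)e^{-L}.
$$

Summing over $j$ gives (5). ∎

If $2(m+1)\varepsilon^{\beta_m}\ge1$, then (5) exceeds one. Hence (5) bounds $\mathcal E_m(\varepsilon)$ for every $\varepsilon>0$. For $m=1$, we obtain a Lipschitz feedback, as required in [1], with failure probability at most $8\varepsilon^{1-T/S}$.

### C. Linear-Program-Based Controllers

Once the certificates are known, the feedback laws need not be stored. In mode $j$, apply any Borel selection from

$$
\arg\max_{\alpha\in\mathcal U}\ \nabla h_j(x)\cdot f_2(x)\alpha .
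$$

When $\mathcal U$ is a polytope, this is a linear program that is always feasible. Its solution maximizes $\mathcal L_{h_j,\alpha}$ and so satisfies (3). The closed loop has a weak solution by nondegeneracy and Girsanov's theorem, and the proof of Theorem 1 applies to it unchanged. Here $a_j$ and $b_j$ are fixed offline, whereas the programs in [1] reoptimize these parameters at each state.

## IV. Examples

This section constructs systems on which no $m$-mode controller improves on $\beta_m$. We first analyze a finite game, then realize it by an SDE, and finally transfer the bound to arbitrary $m$-mode controllers. Auxiliary symbols are local to this section.

### A. A Finite Game

Fix positive integers $N,B,K$ and a real number $\bar S>N$ such that

$$
B\le K\big(1+m(\bar\rho^{1/m}-1)\big),\qquad \bar\rho=\frac{\bar S+K}{\bar S+K-N}. \tag{9}
$$

A *promise* is an integer pair $(t,r)$ with $0\le t\le N$ and $0\le r\le B$. It represents the ability to finish in $t$ time units, except with probability about $\eta^r$ for a small $\eta$. A *menu* is a nonempty set of promises.

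The vertex set $V$ consists of all promises, all menus and a goal $\star$. Each edge has a cost and a delay, and parallel edges are allowed.

| Edge | From | To | Cost | Delay |
|---|---|---|---|---|
| offer | $(t,r)$ | any menu containing $(t,r)$ | $0$ | $0$ |
| step, $1\le d\le t$ | $(t,r)$, $r\ge1$ | any menu containing $(t-d,r-1)$ | $1$ | $d$ |
| finish | $(t,r)$ | $\star$ | $0$ | $t$ |
| crash | $(t,r)$ | $\star$ | $r$ | $\bar S+1$ |
| choice | a menu | any promise in it | $0$ | $0$ |
| stall | a menu | $\star$ | $0$ | $\bar S+1$ |

A *position* is a vertex other than $\star$ together with one of $m$ modes. A *strategy* specifies:

- an initial mode at $(N,B)$;
- one allowed edge at each menu position, all edges being allowed at promise positions;
- the next mode, for each position and each allowed edge not ending at $\star$.

A *play* is a finite path from the initial position that follows the strategy. Its cost and delay are the sums over its edges.

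The next proof forces different histories into the same mode at a common vertex, as in the memory lower bounds of [18].

**Lemma 2.** *Under (9), every strategy has a play that ends at $\star$, has delay greater than $\bar S$, and has cost at most $K+m(m+2)$.*

*Proof.* We may assume that the strategy never stalls. Otherwise, replace its stalls by arbitrary choices. If the play found below visits a modified position, cut it at the first such visit and stall there.

Let $\Gamma(P)$ be the least cost of a play ending at the promise $P$, or $\infty$ if there is none. Put $n_j=j(m+1)$. Let $\nu_0$ be the initial position, with promise $Q_0=(t_0,r_0)=(N,B)$.

For $j=1,\dots,m$, define $d_j=\lfloor(\bar S-t_{j-1})/K\rfloor+1$, so that

$$
\bar S-t_{j-1}<Kd_j\le\bar S+K-t_{j-1}. \tag{10}
$$

At stage $j$ we either find the required play, or construct a position $\nu_j$ with promise $Q_j=(t_j,r_j)$ such that:

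- (a) some play of cost at most $n_j$ reaches $\nu_j$, and $\Gamma(Q_j)>n_{j-1}$;
- (b) $t_{j-1}-t_j=d_j(r_{j-1}-r_j)>0$;
- (c) $\nu_j$ lies on a cycle allowed by the strategy, consisting of at most $m$ steps of delay $d_j$, each followed by a choice.

Consider $P^k=(t_{j-1}-kd_j,\ r_{j-1}-k)$ for $0\le k\le\bar k$, where $\bar k$ is the last index for which this is a promise.

*Case 1: $\Gamma(P^{\bar k})\le n_j$.* Write $P^{\bar k}=(t,r)$. Either $r=0$, or $\bar k>t_{j-1}/d_j-1$. In the latter case, set $t_j=\dots=t_m=0$. Property (b) for the earlier stages, (10) and the arithmetic–geometric mean inequality give

$$
B-r+1>\sum_{i=1}^j\frac{t_{i-1}-t_i}{d_i}
\ge K\sum_{i=1}^m\Big(\frac{\bar S+K-t_i}{\bar S+K-t_{i-1}}-1\Big)
\ge Km(\bar\rho^{1/m}-1).
$$

By (9), $r\le K$ in both cases. Reach $P^{\bar k}$ at least cost and crash. This play has cost at most $n_m+K$, as required.

*Case 2: $\Gamma(P^{\bar k})>n_j$.* Let $k_0$ be the largest index with $\Gamma(P^{k_0})\le n_{j-1}$. It exists because $P^0=Q_{j-1}$, and $k_0<\bar k$. Form the menu $M=\{P^k:k_0<k\le\bar k\}$. Each $P^k$ with $k_0\le k<\bar k$ has a step of delay $d_j$ to $M$.

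Reach $P^{k_0}$ at least cost. Then take such a step, followed by the strategy's choice, $m+1$ times. The cost stays at most $n_j$, so the strategy never chooses $P^{\bar k}$ and the next step is always available. The menu $M$ is entered twice in the same mode. The position that follows these two visits is a valid $\nu_j$.

It remains to treat the situation in which Case 2 occurs at all $m$ stages. From each of $\nu_0,\dots,\nu_m$, offer the menu $\{Q_0,\dots,Q_m\}$. Two of these positions, say $\nu_i$ and $\nu_j$ with $i<j$, enter it in the same mode. They therefore lead to the same choice $Q_k$. Since $\Gamma(Q_k)\le n_i$, property (a) forces $k\le i$. Hence $t_k\ge t_{j-1}$.

Now reach $\nu_j$ at cost at most $n_j$, and repeat its cycle until at least $K$ steps have been made on it. This takes at most $K+m-1$ steps. Then make the offer, which leads to $Q_k$, and finish. The cost is at most $n_m+K+m-1$. By (10), the delay is at least $Kd_j+t_{j-1}>\bar S$. ∎

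### B. Realization by an SDE

Fix $0<T'<T\le S$, put $\Delta=T'/N$, and consider the game with $\bar S=S/\Delta$. Let $\eta>0$ be small. We build a diffusion that circles a solid torus and performs one edge of the game per lap. Simulating discrete dynamics by three-dimensional flows is a known technique [19]. Here we must also prevent the controller from storing reliable information in the continuous state, which is done by adding noise in each lap.

**Gates.** Choose $R\ge3$ so that planar Brownian motion moves farther than $R-1$ within time $2$ with probability at most $\eta^{B+1}$. Put $\Lambda=3R|V|$, and choose points $z_v\in\mathbb R^2$, $v\in V$, at mutual distances at least $10\Lambda$. We place finitely many disjoint closed discs, called *gates*, each labeled by an edge.

- At a menu $v$, the gate of its $i$-th choice has radius $R$ and center $z_v+(3Ri,0)$.
- At a promise $v$, each outgoing edge $e$ has a gate of area $\alpha\eta^{\mathrm{cost}(e)}$ inside $\mathbb D(z_v,1)$. Here $\alpha>0$ depends only on the graph. It is small enough for the gates to fit and for every out-degree to be at most $1/(2\alpha)$.
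- Further gates, labeled by the finish edge of the promise $v$, cover the rest of $\mathbb D(z_v,R)$ up to area $\eta^{B+1}$. They exist by Vitali's covering theorem.

Enlarge each gate $A$ slightly to an open disc $A^+$, keeping the closures disjoint. Choose smooth functions $G,w,F$ as follows.

- $G(y)=(\Lambda,0)$ on $\mathbb D(z_v,2\Lambda)$ for each menu $v$, and $G=0$ outside the corresponding discs of radius $3\Lambda$.
- For a gate $A$ labeled $e$, $w=\Delta\,\mathrm{delay}(e)$ on $A$ and $w\ge\Delta\,\mathrm{delay}(e)$ on $A^+$. Outside all enlarged gates, $w=S+\Delta$.
- $F(s,y)$ has compact support in $(3,4)\times\mathbb R^2$. The flow of $dy/ds=F$ from $s=3$ to $s=4$ maps each $A^+$ into $\mathbb D(z_{v'},1/8)$, where $v'$ is the endpoint of its label.

To obtain $F$, first contract the discs radially. Then move the resulting tiny discs, one at a time and avoiding the others, to disjoint destinations.

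**Dynamics.** Let $\chi\ge0$ be smooth, with support in $[1/3,2/3]$ and integral one. Put $\chi_i(s)=\chi(s-i)$ on $\mathbb R/6\mathbb Z$. In an auxiliary time $\theta$, with $u\in[-1,1]$, consider

$$
\begin{aligned}
ds&=d\theta+\kappa\,dW^0,\\
dy&=\big(\chi_1(s)G(y)u+F(s,y)\big)d\theta+\big(\chi_0(s)+\chi_5(s)+\kappa^2\big)^{1/2}dW',\\
dt&=\big(\omega+\chi_2(s)w(y)\big)d\theta .
\end{aligned}\tag{11}
$$

Here $W^0$ and $W'$ are independent Wiener processes of dimensions one and two. We set $J_\eta=\lceil B\log_2(1/\eta)\rceil$ and $\omega=(T-T')/(14J_\eta)$. The constant $\kappa>0$ is chosen last.

For $\kappa=0$, the six unit intervals of a lap have the following effects, in order: add a standard Gaussian to $y$, steer, wait for physical time $w(y)$, transport, idle, and add another standard Gaussian. The lap takes physical time $6\omega$ in addition to the wait.

Let $\mathcal C$ be the solid torus $\{|y|<\bar R\}$ with the closed ball of radius $1/4$ about $(9/2,z_\star)$ removed. Choose $\bar R$ so that $\{|y|<\bar R-1\}$ contains the support of $F$ and all discs $\mathbb D(z_v,3\Lambda)$. The small sphere belongs to $\mathcal C_1$. The outer boundary may be assigned to either $\mathcal C_0$ or $\mathcal C_1$, and the proofs below cover both choices. The initial state is $x_0=(5,z_{(N,B)})$.

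Pass to physical time $t$ and embed the torus smoothly in $\mathbb R^3$. By Itô's formula, the result has the form (2), has smooth coefficients, and satisfies Assumption 1. Conversely, reversing the time change turns any controlled solution into a solution of (11) with an adapted input. We extend that input by zero after exit.

We use the following consequence of the standard Gronwall estimate for SDEs.

**(P)** Start (11) with parameters $\kappa$ and $0$ from the same point, using the same Wiener processes and the same input *process*. Over an auxiliary time interval of length $7$, the largest difference between the two paths, and between their physical times, tends to zero in probability as $\kappa\to0$. The convergence is uniform over starting points and input processes.

We call the solution with $\kappa=0$ the *comparison path*.

**Lemma 3.** *If $\eta$ is sufficiently small, and $\kappa$ is sufficiently small given $\eta$, then $\varepsilon^*(T)\le3\eta^B$.*

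*Proof.* In this proof, laps run from $s=5$ to $s=11$. A lap at $v$ starts with $y\in\mathbb D(z_v,1/4)$.

When $s$ first reaches $8$, which is $2$ modulo $6$, the controller records the label of the enlarged gate containing $y$. After an offer from $(t,r)$, it selects $(t,r)$ at the next menu. After a step of delay $d$, it selects $(t-d,r-1)$. It selects the $i$-th promise by holding $u=3Ri/\Lambda$ throughout the lap. At all other times it applies $u=0$.

Call a lap *regular with edge $e$* if:

- the comparison path is in a gate labeled $e$ at $s=8$, and the controller records $e$;
- $e$ leaves $v$ and, at a menu, is the intended choice;
- within physical time $\Delta\,\mathrm{delay}(e)+7\omega$, the system completes the lap in $\mathbb D(z_{v'},1/4)$ without exiting, where $v'$ is the endpoint of $e$, or exits through the small sphere if $v'=\star$.

The sum of the two Gaussian increments has density less than one. By the choice of $R$, the covering property of the gates and (P), each lap is irregular with conditional probability at most $3\eta^{B+1}$. A lap at a promise is regular with a given non-finish edge $e$ with conditional probability at most $\alpha\eta^{\mathrm{cost}(e)}$.

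Consider the first $2J_\eta$ laps. A regular run ending with a finish has total delay $N$, so it exits safely by time $T'+14J_\eta\omega=T$. There are three other outcomes.

- A regular run ends with a crash. Every such run has total cost $B$. Summing over its number $k$ of promise laps gives probability at most $\sum_{k\ge1}2^{-k}\eta^B=\eta^B$.
- A regular run has not ended. This has probability at most $2^{-J_\eta}\le\eta^B$.
- Some lap is irregular. This has probability at most $6J_\eta\eta^{B+1}$, which is at most $\eta^B$ for small $\eta$. ∎

### C. The Lower Bound

An $m$-mode controller observes $y$, so it does not directly define a strategy in the game. We extract one by sampling. The sampling step uses the convexity argument for complete multipartite hypergraphs [20].

**Lemma 4.** *Assume (9). There is $c'>0$, depending only on the graph and $m$, such that for each $\eta\in(0,1)$ and all sufficiently small $\kappa$, every $m$-mode controller satisfies*

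$$
\mathbb P(\tau>S)\ge c'\eta^{K+m(m+2)} .
$$

*Proof.* *1) One lap.* Laps now run from $s=0$ until the lifted coordinate $s$ first reaches $6$. Put $E_v=\mathbb D(z_v,1)$, with its uniform probability measure. Planar Brownian motion killed outside $\mathbb D(z_v,2)$ has transition density at least an absolute constant $c_0>0$ between points of $E_v$, at all times in $[1/2,2]$.

Start at $(0,y)$ in mode $q$, where $y\in E_v$ and $v\ne\star$, and consider the comparison path.

If $v$ is a promise, the input has no effect near $z_v$. For each outgoing edge $e$, the path stays in $\mathbb D(z_v,2)$ and is in a gate labeled $e$ at $s=2$, with probability at least $c_0\alpha\eta^{\mathrm{cost}(e)}$.

If $v$ is a menu, the path stays in $\mathbb D(z_v,2)$ until $s=1$ with probability at least $c_0$. Whatever the input, it then stays in $\mathbb D(z_v,2\Lambda)$ until $s=2$. At that time it lies in an enlarged gate of $v$, or in no enlarged gate, which we count as the stall edge. So some outgoing edge occurs with probability at least $c_0\alpha$.

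In both cases, physical time greater than $\Delta\,\mathrm{delay}(e)+2\omega$ has elapsed by $s=3$. If $e$ ends at $v'\ne\star$, the path is in $\mathbb D(z_{v'},1/8)$ at $s=5$. These portions of the path stay a fixed distance from $\partial\mathcal C$. By (P), the true path has the same properties with at least half the stated probability bound, with elapsed time greater than $\Delta\,\mathrm{delay}(e)$ and radius $1/4$.

From the first visit to $s=5$ until $s$ leaves $(4.9,6)$, the drift of $y$ vanishes. For small $\kappa$, with probability at least $1/2$, the coordinate $s$ leaves through $6$ and the accumulated variance of each coordinate of $y$ lies in $[1/2,2]$. Conditionally on $W^0$, the process $y$ is a deterministically time-changed Brownian motion. Hence the law of its endpoint, on the event of no exit, dominates $c_0/2$ times Lebesgue measure on $E_{v'}$.

We record these estimates as follows. If $e$ ends at $\star$, let $p_e(y,q)$ be the probability that $\tau>\Delta\,\mathrm{delay}(e)$. If $e$ ends at $v'\ne\star$, consider the event that the lap is completed without exit, takes at least $\Delta\,\mathrm{delay}(e)$, and ends in mode $q'$. Let $p_e(y,q;y',q')$ be the density on $E_{v'}$ of the absolutely continuous part of the endpoint law on this event. These densities can be chosen jointly Borel.

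There is $c\in(0,1]$, depending only on the graph, such that for every $(y,q)$,

$$
p_e(y,q)\ge c\eta^{\mathrm{cost}(e)},\qquad\text{respectively}\qquad
\sum_{q'}p_e(y,q;y',q')\ge c\eta^{\mathrm{cost}(e)}\ \text{ for a.e. }y'. \tag{12}
$$

This holds for all edges out of a promise, and for at least one edge out of a menu. Likewise, the initial passage from $x_0$ to $s=6$ has densities on $E_{(N,B)}$ with $\sum_{q'}p_0(y',q')\ge c$ almost everywhere.

*2) Extracting a strategy.* Let $\xi=(\xi_v)_{v\ne\star}$ have independent uniform coordinates $\xi_v\in E_v$. Say that a strategy *fits* $\xi$ if:

- its initial mode $q_0$ satisfies $p_0(\xi_{(N,B)},q_0)\ge c/m$;
- each allowed transition from $(v,q)$ to $(v',q')$ along $e$ satisfies $p_e(\xi_v,q;\xi_{v'},q')\ge(c/m)\eta^{\mathrm{cost}(e)}$;
- each allowed edge $e$ from $(v,q)$ to $\star$ satisfies $p_e(\xi_v,q)\ge c\eta^{\mathrm{cost}(e)}$.

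No edge joins a vertex to itself. Thus (12) and Fubini's theorem show that almost every $\xi$ is fitted by some strategy. If there are $N_s$ strategies, one of them fits $\xi$ with probability at least $1/N_s$.

Fix this strategy and its play from Lemma 2, with vertices $v_0,\dots,v_{k-1},\star$. Since there are finitely many strategies, we may assume $k\le J$, where $J$ depends only on the graph and $m$.

*3) Repeated visits.* The play may visit a vertex several times, whereas the diffusion returns to different points. For each $v$, therefore, draw $J$ independent uniform points $\xi_v^0,\dots,\xi_v^{J-1}$ in $E_v$. Let $\Omega_*$ be the event that the strategy fits every tuple formed by selecting one of these points for each vertex.

Consider any event of probability $p$ in a product space. Replace one coordinate by $J$ independent copies, and require the event for every copy. By Jensen's inequality, the new event has probability at least $p^J$. Doing this for each vertex in turn gives

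$$
\mathbb P(\Omega_*)\ge N_s^{-J^{|V|}}.
$$

Put $y_i=\xi_{v_i}^i$. These points are independent and uniform on the respective $E_{v_i}$. Write $q_i$ for the modes and $e_i$ for the edges of the play. Its delay exceeds $S/\Delta$, so the time-homogeneous strong Markov property gives

$$
\mathbb P(\tau>S)\ge\mathbb E\Big[p_0(y_0,q_0)\prod_{i=0}^{k-2}p_{e_i}(y_i,q_i;y_{i+1},q_{i+1})\cdot p_{e_{k-1}}(y_{k-1},q_{k-1})\Big].
$$

Consecutive points belong to different vertices, so they occur together in one of the tuples defining $\Omega_*$. On $\Omega_*$, the integrand is therefore at least $(c/m)^{J+1}\eta^{K+m(m+2)}$. This proves the lemma. ∎

**Theorem 3.** *Fix $m\ge1$, $S\ge T>0$ and $\beta>\beta_m(T,S)$. For every sufficiently small $\varepsilon>0$, there is a smooth system in $\mathbb R^3$, with $\mathcal U=[-1,1]$ and satisfying Assumption 1, such that*

$$
\varepsilon^*(T)\le\varepsilon\qquad\text{and}\qquad\varepsilon_m(S)\ge\varepsilon^\beta .
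$$

*The system may be taken with $\mathcal C_0$ empty or nonempty. Consequently,*

$$
\lim_{\varepsilon\to0}\frac{\ln\mathcal E_m(\varepsilon)}{\ln\varepsilon}=\beta_m(T,S). \tag{13}
$$

*Proof.* By continuity, choose $T'<T$ with $\beta_m(T',S)<\beta$. Choose positive integers $K,B$ such that

$$
\beta_m(T',S)<\frac KB<\frac{K+m(m+2)}B<\beta .
$$

With $\bar S=SN/T'$, we have $\bar\rho\to S/(S-T')$ as $N\to\infty$. So (9) holds for some $N$, which we fix. Define $\eta$ by $3\eta^B=\varepsilon$, and then choose $\kappa$ small enough for Lemmas 3 and 4. For small $\varepsilon$, these lemmas give $\varepsilon^*(T)\le\varepsilon$ and

$$
\varepsilon_m(S)\ge c'(\varepsilon/3)^{(K+m(m+2))/B}\ge\varepsilon^\beta .
$$

Thus the upper limit of the ratio in (13) is at most $\beta_m$. Its lower limit is at least $\beta_m$, by Theorem 2 if $S>T$ and by $\mathcal E_m\le1$ if $S=T$. ∎

The table lists some values of the exponent.

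| $S/T$ | $m=1$ | $m=2$ | limit as $m\to\infty$ |
|---|---|---|---|
| $1$ | $0$ | $0$ | $0$ |
| $1.1$ | $0.091$ | $0.178$ | $0.294$ |
| $2$ | $0.500$ | $0.547$ | $0.591$ |
| $5$ | $0.800$ | $0.809$ | $0.818$ |

Without extra time, no fixed number of modes guarantees any positive power of the optimal failure probability. With twice the time, a single feedback guarantees its square root up to a factor of eight, and no fixed number of modes guarantees the power $0.6$.

## V. Conclusion

This paper determined the worst-case failure exponent of time-invariant safe exit controllers with a fixed number of modes, under Assumption 1. A cascade of time-independent certificates $\mathcal L_{h_j,u_j}\ge a_jh_j-b_j$ attains the exponent (1), with a constant that depends only on the number of modes. Three-dimensional examples show that no controller with as many modes guarantees a larger exponent. In the worst case, the loss in the exponent is therefore caused by the restriction on the controller, and these certificates add nothing to it.

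The examples depend on $\varepsilon$, so a particular system may lose less. The certificates come from elliptic equations, and we have not bounded the cost of computing them. It remains open whether Theorem 2 holds with smooth certificates and Lipschitz feedback when the noise is degenerate.
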